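# Simulating Conditional Independence Exactly: Optimal Cost Exponents for Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional independence (CI) test becomes a two-sample test once a sample from the factorized distribution $P_{x|z}P_{y|z}P_z$ is available. For continuous $Z$, permutation methods produce that sample only approximately. We determine how many joint observations are needed to produce $m$ independent draws, assuming a periodic $s$-Hölder density bounded away from zero, with known smoothness and bounds. We show that (1) a sequential simulator can have no error at all, which gives a consistent CI test with exactly uniform p-values in every dimension, (2) the optimal high-probability cost is $m^\kappa$ up to logarithmic factors, with explicit $\kappa$, both for exact simulation and for simulation in total variation, and (3) exact simulation has $\kappa=1$ precisely when $s\ge d+k(d-2)_+/(d+2)$. Here $d$ is the dimension of $Z$, and $k$ is the smaller of the dimensions of $X$ and $Y$. Over this class, every exact simulator has infinite expected cost, and no nontrivial fixed-sample test is exactly calibrated.

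## 1 INTRODUCTION

Every joint distribution $P$ of $(X,Y,Z)$ has a *factorized distribution* $Q=P_{x|z}P_{y|z}P_z$, and $X\perp\!\!\!\perp Y\mid Z$ holds exactly when $P=Q$. Deciding this equality is the basic step of constraint-based causal discovery. Doran et al. (2014) proposed to decide it by simulation: exchange the $Y$ values of observations with similar $Z$, regard the result as a sample from $Q$, and compare it with untouched data.

If the simulated sample had the right law, every guarantee for two-sample testing would transfer to CI testing. Two things prevent this. Matched observations have different values of $Z$, and the permuted rows are dependent. Doran et al. prove consistency of their statistic when the matching distortion vanishes, and they study calibration empirically. This leaves open whether the simulation can be made exact, what it costs as the dimension grows, and which variable should be replaced.

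We answer these questions for periodic Hölder densities bounded away from zero, with known smoothness and bounds. Our simulator also borrows $Y$ from a nearby observation. It then accepts or rejects the swap using the observations around it. With vanishing probability it enters a longer procedure that removes all remaining error. Matching lower bounds hold for every simulator, whether or not it uses swaps.

Three obstacles determine the cost:

1. Producing $m$ draws requires order $m$ observations.
2. The density of $Q$ involves division by the density of $Z$, so some outputs must become *less* likely when mass is added nearby. A simulator can respond in this way only at scales where the absence of observations is informative.
3. For continuous $X$ and $Y$, the finest details of an output must come from two observations with different values of $Z$. The resulting error can be cancelled only in part. This obstacle produces the term $k(d-2)_+/(d+2)$.

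## 2 DESCRIPTION OF THE SIMULATOR

Let $\mathbb T=\mathbb R/\mathbb Z$. The variable $Z$ ranges over $\mathbb T^d$, with $d\ge1$. Each of $X$ and $Y$ ranges over a torus, or over a finite set with at least two elements, which counts as dimension zero. Let $k$ be the smaller of their dimensions, and name the variables so that $Y$ has dimension $k$. Densities are relative to the uniform distribution.

Write $\|\cdot\|_s$ for the Hölder norm of order $s>0$ in the continuous coordinates. With $\ell=\lceil s\rceil-1$, it is the largest of the suprema of the derivatives up to order $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. Fix $0<b<1<L$. The model is
$$\mathcal P=\{P:\ \min p>b,\ \|p\|_s<L\},$$
and the target density is $q=p_{xz}p_{yz}/p_z\in[b^2/L,\,L^2/b]$. Positive constants $c,C$ depend only on the model and may change between lines. Limits are taken as $m\to\infty$.

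**Definition 1.** *A simulator reads i.i.d. observations from $P$, may use independent randomness, and returns $m$ triples at a stopping time $N$ that is almost surely finite for every $P\in\mathcal P$. It is **exact** if its output has law $Q^m$ for every $P\in\mathcal P$. A sequence of simulators is **approximate** if the total variation distance from its output law to $Q^m$ tends to zero uniformly over $\mathcal P$.*

**Theorem 1.** *Put $\gamma=1$ for exact simulation and $\gamma=1/2$ for approximate simulation. Let $\beta=(s-2)_+/(d+k+2)$, and define*
$$\kappa=\max\Big\{1,\ \frac{\gamma d}{s},\ \frac{\gamma d+2+2\beta}{4+(d+4)\beta}\Big\},\qquad s_*=\gamma d+\frac{k(\gamma d-2)_+}{d+2}.\tag{1}$$
*Then $\kappa=1$ if and only if $s\ge s_*$, and the following hold.*

*(a) There are simulators of the given type with $N\le m^\kappa(\log m)^C$, with probability tending to one uniformly over $\mathcal P$. If $s>s_*$, the bound improves to $Cm$.*

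*(b) For any exact simulators, any $P\in\mathcal P$, and any $n=o(m^\kappa)$, we have $\Pr_P(N\le n)\to0$.*

*(c) For any approximate simulators, $\inf_{P\in\mathcal P}\Pr_P(N\le n)\to0$ if $n=o(m)$ or $n\le m^\kappa/(\log m)^C$.*

The third entry of the maximum is at most one exactly when $(d+2)\beta\ge\gamma d-2$, which gives the claim about $s_*$. The rest of this section proves (a). We describe a single trial, implement its acceptance step, run many trials on one sample, and remove the remaining error. Section 4 proves (b) and (c).

### 2.1 SWAPPING AND CORRECTING

Let $n$ be an integer with $\sqrt m\le n\le m^C$, to be chosen later, and let $m$ be large. Define
$$\theta=\min(1,m/n),\quad h=(\theta/n)^{1/d},\quad \rho=n^{-1/d},\quad R=n^{-1/(d+k)},\quad r=(h^2/n)^{1/(d+k+2)}.$$
Then $h\le\rho\le R$. Also $h\le r\le R$, because $r$ is a weighted geometric mean of $h$ and $R$.

For now, suppose that we can take independent *looks* at the distribution. A look reveals a Poisson process of intensity $nP$ restricted to a window. A window consists either of the triples within $2\rho$ of a given $z$, or of those within $2R$ of a given $(y,z)$. Distances are in the maximum norm of the indicated continuous coordinates. Each window has probability at most $C/n$.

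A bar denotes averaging in $z$ over the centered cube of side $h$. Put
$$w=p_z,\qquad g=\overline{p_{yz}},\qquad \Delta=g-p_{yz}.$$
A subscript $t\in\{\rho,r,R\}$ denotes convolution, in the continuous arguments of a function, with a kernel of bandwidth $t$. The kernel is smooth, is supported in $[-1,1]$ in each coordinate, has integral one, and has vanishing moments of orders $1,\dots,\lceil s\rceil$. Set $F=1$ if $s\le2$, and otherwise set
$$F=1-\frac{\Delta_r}{g_R}+\frac{\Delta_R\,(g_r-g_R)}{g_R^2}.\tag{2}$$

A *trial* takes $(x,z)$ from a fresh observation and looks once near $z$. It fails unless exactly one revealed point has its $Z$ coordinate within $h/2$ of $z$. In that case, let $y$ be the $Y$ coordinate of this point. The trial accepts $(x,y,z)$ with probability
$$A(y,z)=c_0\,F(y,z)\,\frac{\exp(\theta\,\bar w_\rho(z))}{w_\rho(z)},\qquad c_0=\frac{b\,e^{-2L}}8.\tag{3}$$

**Proposition 1.** *For large $m$, $c\le A\le1/2$. Uniformly over $\mathcal P$ and over triples, the accepted point has sub-probability density $c_0\theta\,q\,(1+O(\mathrm{err}))$, where*
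$$\mathrm{err}=n^{-s/d}+h^{2+2\beta}n^{-\beta}+n^{-1-2/(d+k)}.\tag{4}$$

*Proof.* Since $nh^d=\theta$, the proposed triple has sub-probability density
$$p_{xz}(x,z)\,\theta\,g(y,z)\,e^{-\theta\bar w(z)}.\tag{5}$$
Taylor's theorem gives $|w-w_\rho|+|\bar w-\bar w_\rho|\le Cn^{-s/d}$. The density claim therefore follows if $F=p_{yz}/g+O(\mathrm{err})$.

The averaging cube is centered, so linear terms cancel in $\Delta$. For $s\le2$ this gives $|\Delta|\le Ch^s\le Cn^{-s/d}$, which suffices.

For $s>2$, the integral form of the Taylor remainder expresses $\Delta$ as a combination of translates of second derivatives of $p_{yz}$, with total weight $O(h^2)$. Thus $\|\Delta\|_{s-2}\le Ch^2$, and
$$|\Delta|+|\Delta_t|\le Ch^2,\qquad|\Delta-\Delta_t|\le Ch^2t^{s-2},\qquad|g-g_t|\le Ct^s.$$
Expanding $1/g$ around $g_R$ in $p_{yz}/g=1-\Delta/g$ gives
$$F-\frac{p_{yz}}g=\frac{\Delta-\Delta_r}{g_R}-\frac{(\Delta-\Delta_R)(g-g_R)+\Delta_R(g-g_r)}{g_R^2}+\frac{\Delta\,(g-g_R)^2}{g\,g_R^2}.$$
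This is $O(h^2r^{s-2}+h^2R^{2s-2})$. The first term equals $h^{2+2\beta}n^{-\beta}$. If $h^2\ge1/n$, then $r\ge R^2$, so the second term is at most the first. Otherwise it is at most $R^2/n=n^{-1-2/(d+k)}$.

Finally, $F\to1$ uniformly, and $w_\rho,\bar w_\rho,g_R\in[b/2,2L]$ for large $m$. These facts give the bounds on $A$. □

### 2.2 FLIPPING THE ACCEPTANCE COIN

The probability $A$ depends on the unknown $P$, and a few looks cannot estimate it. They do suffice to flip a coin with that probability. We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21).

*If $I\subset(0,1)$ is a closed interval and $f:I\to(0,1)$ is real analytic, then an $f(u)$-coin can be generated exactly from independent $u$-coins with unknown $u\in I$. The number of coins used has an exponential tail, uniformly over $I$.*

**Proposition 2.** *Given $(y,z)$, a coin with probability $A(y,z)$ can be generated from looks at the two windows around $z$ and $(y,z)$. The number of looks has an exponential tail, uniformly in $P$, in $(y,z)$, and in large $m$.*

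*Proof.* Call a quantity $\xi$ *accessible* if, for some known constant $c>0$, a random sign with mean $c\xi$ can be generated with such a tail bound. Multiplying independent signs, or choosing among signs at random, shows that products and known bounded linear combinations of accessible quantities are accessible.

If $G$ is a fixed function, analytic on a compact interval containing the values of an accessible $\xi$, then $G(\xi)$ is accessible. To see this, apply the quoted result after affine changes of argument and value. The tail bound is preserved, because a sum of i.i.d. variables with exponential tails has an exponential tail whenever the number of terms does (Nacu and Peres, 2005, Proposition 12).

Next, let $\psi$ be a known function supported in a window, with $0\le\psi\le Bn$ for a constant $B$. Keep each point of a look with probability $\psi/(Bn)$. No point is kept with probability $\exp(-B^{-1}\int\psi\,dP)\in[e^{-C},1]$. Taking the logarithm shows that $\int\psi\,dP$ is accessible. Splitting into positive and negative parts extends this to $|\psi|\le Bn$.

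The following quantities are integrals of this kind:

| Quantity | Bound on its kernel |
|---|---|
| $w_\rho,\ \bar w_\rho$ | $C\rho^{-d}=Cn$ |
| $g_R$ | $CR^{-d-k}=Cn$ |
| $\Delta_r,\ (h^2/r^2)\,g_r$ | $Ch^2r^{-d-k-2}=Cn$ |
| $(r^2/h^2)\,\Delta_R$ | $Cr^2R^{-d-k-2}\le Cn$ |

The entries involving $\Delta$ hold because centered averaging changes a smooth kernel by at most $Ch^2$ times the supremum of its second derivatives. Since $h\le r$, the quantity $\Delta_R$ is accessible. So is
$$\Delta_Rg_r=[(r^2/h^2)\Delta_R]\,[(h^2/r^2)g_r].$$
Hence $F$ and $A$ are accessible. As $A\in[c,1/2]$, one more application of the quoted result produces an $A$-coin. □

This explains the form of Equation 2. A neighborhood of radius $r$ may be almost always empty, so $g_r$ itself need not be accessible. It enters only with a small multiplier, and all divisions take place at the coarser scales.

### 2.3 SHARING THE SAMPLE

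A look generated on its own would cost about $n$ observations. Looks in different places can share that cost without becoming dependent.

**Proposition 3.** *Independent trials can be run on one stream of observations so that the first $m$ acceptances need only the first $C(m+n\log m)$ observations, with probability tending to one uniformly over $\mathcal P$.*

*Proof.* Split the stream into three by index modulo three. One part supplies the fresh pairs $(x,z)$. Attach independent unit-rate Poisson arrival times to the other two, which gives two Poisson processes of intensity $dt\otimes P$.

Partition the first process by a grid in $z$ with mesh in $[\rho,2\rho]$. Partition the second by a grid in the continuous coordinates of $(y,z)$ with mesh in $[R,2R]$. Each grid has at most $n$ cells. Cut the process in each cell into *boxes* of duration $n$.

To perform a look, take the earliest unused box of each cell meeting the window, in the corresponding grid. The boxes are independent, and those of one cell are identically distributed. Thus each look has the required law given the past, and the trials are i.i.d.

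By Proposition 1, $n_1=\lceil Cm/\theta\rceil\le C\max(m,n)$ trials yield $m$ acceptances with probability tending to one. Fix a cell, and let $T_i$ count its boxes used in trial $i$. The density of $z$ and the sub-density of $(y,z)$ in Equation 5 are bounded, so a trial reaches the cell with probability at most $C/n$. Proposition 2 then gives $\mathrm E\,e^{cT_i}\le1+C/n$. By Markov's inequality,
$$\Pr\Big(\sum_{i\le n_1}T_i>C(n_1/n+\log m)\Big)\le\frac1{nm}.$$
A union bound shows that, with probability tending to one, all boxes used end before time $C(n_1+n\log m)$. With probability tending to one, each process has at most twice that many arrivals by then. □

### 2.4 REMOVING THE REMAINING ERROR

A procedure that sometimes fails can be made exact, provided that it never gives an output too much probability. The proof adapts the successive correction argument of Keane and O'Brien (1994).

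**Proposition 4.** *Suppose that a procedure reads a fixed number of observations and either fails or returns $m$ triples. Suppose also that its output sub-probability $L_P$ satisfies $L_P\le(1-\eta)Q^m$ for all $P\in\mathcal P$, with $\eta>0$. Then there is an exact simulator that agrees with the procedure whenever it does not fail.*

*Proof.* Call a family of probability densities $(\nu_P)_{P\in\mathcal P}$ *regular* if it is uniformly bounded above and away from zero, and $p\mapsto\nu_P$ is Lipschitz in the essential supremum norms. These bounds may depend on $m$.

If the procedure reads $n'$ observations, then $L_{P'}\le(1+\|p'-p\|_\infty/b)^{n'}L_P$. Its bounded density $l_P$ is therefore Lipschitz in $p$. So is $q^{\otimes m}$, and hence the residual
$$\nu_P=\frac{q^{\otimes m}-l_P}{1-\int l_P}$$
is regular. It suffices to draw from $\nu_P$ after a failure, using fresh observations.

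Let $\nu$ be any regular family, with lower bound $a>0$. The densities in $\mathcal P$ are bounded and equicontinuous. Projecting a histogram onto a finite net of $\mathcal P$ therefore gives a fixed-sample estimator $\hat P$ with $\sup_P\mathrm E\|\hat p-p\|_\infty$ as small as desired. A draw from $\nu_{\hat P}$ has density $\mu_P=\mathrm E_P\nu_{\hat P}$. This family is regular, and we can arrange that $|\mu_P-\nu_P|\le a/2$. Then $2\nu_P-\mu_P$ is regular too.

Repeat the argument with this new family, and continue. After $J$ steps, $\nu_P$ equals $\sum_{j\le J}2^{-j}\mu^{(j)}_P$ plus a nonnegative remainder of mass $2^{-J}$. Hence $\nu_P=\sum_{j\ge1}2^{-j}\mu_P^{(j)}$. To draw from it, choose $j$ with probability $2^{-j}$ and run the $j$th fixed-sample procedure. □

**Algorithm 1** Exact simulation of the factorized distribution

**Require:** A stream from $P$, output size $m$, scale parameter $n$

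1. Run trials on the first $C(m+n\log m)$ observations, until $m$ triples are accepted or these observations no longer suffice.
2. If $m$ triples were accepted, return them with probability $(1-1/m)\exp(-Cm\cdot\mathrm{err})$.
3. If nothing was returned, draw the output from the residual in Proposition 4.

*Proof of Theorem 1(a).* We first choose $n$ so that $\mathrm{err}=o(m^{-\gamma})$. For $n\ge m$, the third term of Equation 4 is $o(1/m)$, and the first two are
$$E_1=n^{-s/d},\qquad E_2=(m/n^2)^{(2+2\beta)/d}\,n^{-\beta}.\tag{6}$$
Each is a decreasing power of $n$. They equal $m^{-\gamma}$ when $\log_m n$ equals the second and third entries of the maximum in Equation 1, respectively. Thus $n=\lceil m^\kappa\log m\rceil$ works.

For $n\le m$, the three terms of Equation 4 are powers of $1/n$ with exponents
$$\frac sd,\qquad\frac{2+(d+2)\beta}d,\qquad1+\frac2{d+k}.$$
All exceed $\gamma$ when $s>s_*$. In that case we take $n=\lceil m^{1-\eta}\rceil$ with a small $\eta>0$, so that $m+n\log m=O(m)$.

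If the trials were never interrupted, the accepted triples would be i.i.d. with a density $\tilde q=q(1+O(\mathrm{err}))$. Step 1 therefore has output sub-probability at most $\tilde Q^m$, and its mass tends to one by Proposition 3. The squared Hellinger distance between $\tilde Q^m$ and $Q^m$ is $O(m\cdot\mathrm{err}^2)$. For $\gamma=1/2$, step 1 with an arbitrary output on failure is thus an approximate simulator.

For $\gamma=1$, use $\tilde Q^m\le\exp(Cm\cdot\mathrm{err})Q^m$. After step 2, the output sub-probability is at most $(1-1/m)Q^m$, and its mass still tends to one. Proposition 4 makes the simulator exact. For the finitely many small $m$, apply that proposition to the procedure that always fails. □

### 2.5 THE RESULTING TEST

**Corollary 1.** *Over $\mathcal P$, there is a sequential CI test whose p-value is exactly uniform under every null distribution, for every $m$, and which is consistent against every alternative. Its sample size obeys the bounds of Theorem 1(a) with $\gamma=1$.*

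*Proof.* Set aside $m$ observations and run Algorithm 1 on the rest. The two samples have joint law exactly $P^m\otimes Q^m$. Compare them by the biased squared maximum mean discrepancy for a bounded characteristic kernel (Gretton et al., 2012). Compute the p-value by relabeling the pooled sample, breaking ties at random.

Under the null, the pooled sample is i.i.d., so the p-value is uniform. Under an alternative, the statistic has a positive limit, while its mean over relabelings is $O(1/m)$. By Markov's inequality, the p-value tends to zero. □

Any other two-sample test can be substituted, and it retains its finite-sample level and power.

## 3 RELATED WORK

The simulation problem comes from Doran et al. (2014). Sen et al. (2017) use nearest-neighbor swaps. They bound the distance from the law of one swapped point to $Q$, and control the dependence between points for the purpose of training a classifier. Seyfried, Sen, and Tomamichel (2025) reduce discrete CI testing to equivalence testing, where sampling from $Q$ is again an obstacle. Theorem 1 concerns the joint law of the entire output, with continuous $Z$, and identifies its optimal cost exponent.

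Kim et al. (2022) and Chen, Hore, and Barber (2026) bound the excess type I error of local permutation tests under smoothness. Their guarantees have a positive error term. Conditional randomization and conditional permutation tests are exact, but require a known conditional distribution (Candès et al., 2018; Berrett et al., 2020). Some restriction on the model is unavoidable (Shah and Peters, 2020; see also Boeken et al., 2026; Sutherland, 2026). Neykov, Balakrishnan, and Wasserman (2021) study minimax rates for testing, which is a different task from simulation.

Several of our tools are borrowed. Exact transformations of coins are known as Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Total variation of a whole output sample is the criterion used in sample amplification (Axelrod et al., 2020). Unusually close pairs of covariates are exploited in functional estimation (Robins et al., 2008). The shift of a prior used below goes back to Bobrovsky and Zakai (1976), and choosing its direction from the output resembles the score attack of Cai, Wang, and Zhang (2023). The contrast between Corollary 1 and Proposition 7 parallels that between Stein (1945) and Dantzig (1940).

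## 4 LOWER BOUNDS

A simulator cannot systematically produce more evidence against a distribution than its input contains. We exploit this by choosing a competing distribution after seeing the output.

If $P'$ has density proportional to $pe^u$, then
$$\log\frac{q'}q(x,y,z)=\log\mathrm E[e^u|x,z]+\log\mathrm E[e^u|y,z]-\log\mathrm E[e^u|z]-\log\mathrm E\,e^u,\tag{7}$$
where expectations are under $P$.

Fix $P\in\mathcal P$. A *dictionary* is a list of $D\le m^C$ functions $f_l$ such that $u_\sigma=\sum_l\sigma_lf_l$ satisfies $\sup_{|\sigma|_\infty\le1}\|u_\sigma\|_s\to0$. For $\sigma\in\mathbb R^D$, let $P_\sigma$ have density proportional to $pe^{u_\sigma}$, and let $Q_\sigma$ be its factorization. The model is open in the Hölder norm, so $P_\sigma\in\mathcal P$ for $|\sigma|_\infty\le1$ and large $m$.

Write $\omega=(\omega_1,\dots,\omega_n)$ for the first $n$ inputs and $v=(v_1,\dots,v_m)$ for the output, with $v_j=(x_j,y_j,z_j)$. A set of inputs or outputs is *typical* if its probability under $P_\sigma^n$ or $Q_\sigma^m$, respectively, tends to one uniformly over $|\sigma|_\infty\le1$.

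**Proposition 5.** *Let $\delta(v)\in[-1,1]^D$ be measurable, with $|\delta(v)|_2^2\le Cm$. Suppose that, for all $\omega$ and $v$ in typical sets, all $|\sigma|_\infty\le1$, and all $0<t\le1$,*
$$\sum_{i\le n}\log\frac{p_{\sigma+t\delta(v)}}{p_\sigma}(\omega_i)-\sum_{j\le m}\log\frac{q_{\sigma+t\delta(v)}}{q_\sigma}(v_j)\ \ge\ tma.\tag{8}$$
*If $ma\to\infty$, exact simulators satisfy $\Pr_P(N\le n)\to0$. If $a\sqrt m/\log m\to\infty$, approximate simulators satisfy $\inf_{P'\in\mathcal P}\Pr_{P'}(N\le n)\to0$.*

*Proof.* Let $K(dv|\omega)$ be the sub-probability kernel of the output on $\{N\le n\}$. It does not depend on the input distribution. For a fixed $\delta\in[-1,1]^D$ and any measurable set $B$, exactness at $P_\delta$ gives
$$\iint_{v\in B}\frac{p_\delta^{\otimes n}(\omega)}{p^{\otimes n}(\omega)}\,\frac{q^{\otimes m}(v)}{q_\delta^{\otimes m}(v)}\,K(dv|\omega)\,P^n(d\omega)\le Q^m(B).$$
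Summing over a partition shows that the full integral is at most one when $\delta$ is a finitely valued function of $v$. Continuity in $\delta$ and Fatou's lemma extend this to $\delta(v)$. Equation 8 with $\sigma=0$ and $t=1$ now gives $\Pr_P(N\le n)\le e^{-ma}+o(1)$.

For approximate simulators, draw $\sigma$ from the centered Gaussian density $\pi$ with covariance $\tau^2I$, where $\tau=1/\log m$. Then $|\sigma|_\infty\le1$ with probability tending to one. Put $t=\tau/\sqrt m$ and $\delta=\delta(v)$, and define
$$\Lambda=\frac{\pi(\sigma+t\delta)\,p^{\otimes n}_{\sigma+t\delta}(\omega)}{\pi(\sigma)\,p^{\otimes n}_\sigma(\omega)},\qquad\Gamma_\pm=\frac{\pi(\sigma\pm t\delta)\,q^{\otimes m}_{\sigma\pm t\delta}(v)}{\pi(\sigma)\,q_\sigma^{\otimes m}(v)}.$$
Translating $\sigma$ with $(\omega,v)$ fixed shows that $\mathrm E[\Lambda;N\le n]\le1$. Likewise $\mathrm E\,\Gamma_-=1$ if $v$ is drawn from $Q_\sigma^m$. For the simulator's output, therefore, $\Gamma_-\le H$ with probability at least $1-1/H-o(1)$, for any fixed $H$.

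By Equation 7, the second derivative in $t$ of $\log q_{\sigma+t\delta}(v_j)$ is a signed sum of four variances of $u_\delta$, so it is bounded. Hence
$$\Gamma_+\Gamma_-\ge\exp(-t^2|\delta|_2^2/\tau^2-Cmt^2)\ge e^{-C}.$$
On the typical sets, Equation 8 says that $\Lambda\ge\Gamma_+e^{tma}$. The prior average of $\Pr(N\le n)$ is thus at most $He^{C-tma}+1/H+o(1)$. Since $tma\to\infty$ and $H$ is arbitrary, this average tends to zero. □

*Proof of Theorem 1(b) and (c).* We treat the three obstacles in turn.

**Reading Enough Observations.** Let $1\le n=o(m)$. Tilt $P$ by $u=t\cos(2\pi z^{(1)})$, where $z^{(1)}$ is the first coordinate of $z$ and $t=(nm)^{-1/4}$. Call the result $P'$.

Since $nt^2\to0$, the total variation distance between $P^n$ and $P'^n$ tends to zero. Factorization preserves the law of $Z$, and the tilt shifts the mean of $\cos(2\pi Z^{(1)})$ by at least $ct$. As $mt^2\to\infty$, Chebyshev's inequality gives sets $B$ with $Q^m(B)\to1$ and $Q'^m(B)\to0$. For either type of simulator,
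$$\Pr_P(N\le n)\le\Pr_{P'}(N\le n,\ v\in B)+o(1)\to0.$$
This settles the case $\kappa=1$.

Suppose now that $\kappa>1$. By increasing $n$, we may assume that $m^\kappa/\log m\le n=o(m^\kappa)$ in (b), and that $n=\lfloor m^\kappa/(\log m)^C\rfloor$ in (c). In particular, $n/m\to\infty$.

Let $\varepsilon\to0$ with $\varepsilon\ge1/\log m$. We will verify Equation 8 with $a\ge c\,\varepsilon^{C'}E_i$, where $C'$ depends only on the model and $E_i$ is the term of Equation 6 that determines $\kappa$. This suffices. In (b), $mE_i\to\infty$, and we let $\varepsilon$ decrease slowly enough. In (c), we take $\varepsilon=1/\log m$ and $C$ large enough.

The *core* of a cube is the concentric cube of half its side. Its *cutoff* $\chi$ is a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside the cube and equal to one on the core.

**Dividing by the Density of Z.** Partition $\mathbb T^d$ into cubes of side $\rho\asymp(\varepsilon/n)^{1/d}$, and put $\alpha=\varepsilon\rho^s$. Fix smooth, nonzero functions $\phi(x)$ and $\psi(y)$ with values in $[0,1]$, each vanishing on a set of positive measure. The dictionary contains $\alpha\phi(x)\psi(y)\chi(z)$ for each cube. These functions have disjoint supports, so $\|u_\sigma\|_s\le C\varepsilon$.

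Select output $j$ if $\phi(x_j)=\psi(y_j)=0$, the point $z_j$ lies in a core, and no other output lies in the same cube. Since $q_\sigma$ is bounded above and below and $m\rho^d\to0$, typical outputs have at least $cm$ selected indices. Let $\delta(v)$ indicate their cubes, and write $u=u_{\delta(v)}\ge0$.

The input sum in Equation 8 is at least
$$-n\log\mathrm E\,e^{tu}\ge-Ctnm\alpha\rho^d\ge-C\varepsilon tm\alpha.$$
For the output sum, apply Equation 7 to $tu$ under $P_\sigma$. The first two terms vanish at every output, and the last two are nonpositive. At a selected output, the third is at most $-ct\alpha$. Thus Equation 8 holds with $a=c\alpha\ge c\,\varepsilon^{1+s/d}E_1$.

**Joining Two Observations.** It remains to treat the case in which the third entry of the maximum in Equation 1 exceeds the other two. That entry equals
$$\frac{\gamma d+(2+2\beta)}{s'+(2+2\beta)},\qquad s'=2+(d+2)\beta,$$
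so it lies between $1$ and $\gamma d/s'$. If $s\le2$ or $k=0$, then $s'\ge s$, and the case does not arise. We may therefore assume that $s>2$ and that $X$ and $Y$ are both continuous.

Choose new scales, with $1/r$ an integer:
$$h=(\varepsilon m/n^2)^{1/d},\qquad r\asymp(\varepsilon h^2/n)^{1/(d+k+2)},\qquad\alpha=\varepsilon h^2r^{s-2}.$$
Then $(h/r)^{d+k+2}\asymp(m/n)h^k\to0$ and $nr^{d+k}\asymp\varepsilon h^2/r^2\to0$.

Partition each of the three ranges into cubes of side $r$, and use Euclidean distances. Select output $j$ if all of the following hold:

- Each of $x_j,y_j,z_j$ lies in a core.
- No other output shares its $(x,z)$ cube or its $(y,z)$ cube.
- No other output has its $z$ coordinate within $2h$ of $z_j$.

Let $S$ be the selected set. Since $mr^{d+k}\to0$ and $mh^d\to0$, typical outputs have $|S|\ge cm$. Markov's inequality gives two more typical properties. At most $mnr^d$ ordered pairs of distinct outputs share a $z$ cube, since the expected number is $O(m^2r^d)$. At most $\sqrt\varepsilon\,m$ pairs of inputs have $Z$ coordinates within $2h$, since the expected number is $O(n^2h^d)=O(\varepsilon m)$.

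Write $\chi_j(x),\chi_j(y),\chi_j(z)$ for the cutoffs of the three cubes containing output $j$. Set
$$u=\alpha\sum_{j\in S}\chi_j(z)\Big[\Big(\frac{|z-z_j|^2}{h^2}-1\Big)\big(\chi_j(x)+\chi_j(y)\big)+\chi_j(x)\chi_j(y)\Big].\tag{9}$$
Intuitively, this perturbation penalizes each selected output twice, once through $x_j$ and once through $y_j$. Each input is penalized at most once, and only if its $Z$ coordinate is within $h$ of some $z_j$.

To place $u$ in a fixed dictionary, let $\zeta$ be the displacement of $z$ from the center of its cube, divided by $r$. For all cubes and all monomials $\zeta^\nu$ of degree at most two, take $C\varepsilon r^s$ times the functions
$$\zeta^\nu\chi(z)\chi(x),\qquad\zeta^\nu\chi(z)\chi(y),\qquad\chi(z)\chi(x)\chi(y).$$
These form a bounded number of families with disjoint supports, so $\|u_\sigma\|_s\le C\varepsilon$. Moreover,
$$\alpha(|z-z_j|^2/h^2-1)=\varepsilon r^s(|\zeta-\zeta_j|^2-h^2/r^2).$$
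Distinct selected outputs use distinct dictionary elements. Hence $u=u_{\delta(v)}$, with $|\delta(v)|_\infty\le1$ and $|\delta(v)|_2^2\le Cm$.

Write $u=u_1(x,z)+u_2(y,z)+u_3(x,y,z)$ according to Equation 9, and put
$$M(z)=\alpha r^k\sum_{j\in S}\chi_j(z)\big(1+|z-z_j|^2/h^2\big).$$
Conditional densities are bounded, and cubes in $x$ or $y$ have volume at most $r^k$. Therefore each of
$$\mathrm E\big[\,|u_2+u_3|\ \big|\ x,z\big],\qquad\mathrm E\big[\,|u_1+u_3|\ \big|\ y,z\big],\qquad\mathrm E\big[\,|u|\ \big|\ z\big]$$
is at most $CM(z)$. Each term of the sum defining $M$ is at most $Cr^2/h^2$, and the $j$th equals one at $z_j$. For typical outputs, it follows that
$$n\int M\le\frac{Cnm\alpha r^{d+k+2}}{h^2}\le C\varepsilon m\alpha,\qquad\sum_{j\le m}M(z_j)\le m\alpha r^k+\frac{Cmn\alpha r^{d+k+2}}{h^2}=o(m\alpha).$$

Now use $|\log\mathrm E\,e^{tf}|\le Ct\,\mathrm E|f|$, valid for $|f|\le1$ and $0<t\le1$. At a selected output, $u_1=u_2=-\alpha$. At every other output both vanish. By Equation 7, the output sum in Equation 8 equals
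$$-2t\alpha|S|+o(tm\alpha).$$

For the inputs, the bracket in Equation 9 is nonnegative when $|z-z_j|\ge h$. It is always at least $-1$, because $\chi+\chi'-\chi\chi'\le1$ for $\chi,\chi'\in[0,1]$. The balls of radius $h$ around the selected $z_j$ are disjoint. A ball containing $i$ inputs contributes $\binom i2$ close pairs, and $i\le1+\binom i2$. For typical inputs, these balls therefore contain at most $|S|+\sqrt\varepsilon\,m$ inputs in total. Including the normalizing constant, the input sum is at least
$$-t\alpha(|S|+\sqrt\varepsilon\,m)-Ctn\int M=-t\alpha|S|-o(tm\alpha).$$
Subtracting gives Equation 8 with $a=c\alpha\ge c\,\varepsilon^{C'}E_2$. This completes the proof of Theorem 1. □

**The Need for Random Stopping.** The last two results explain why the exact procedures are sequential and why their cost is measured in probability.

**Proposition 6.** *Every exact simulator has $\mathrm E_PN=\infty$ at every $P\in\mathcal P$, even for $m=1$.*

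*Proof.* Partition $\mathbb T^d$ into cubes of any side $\rho$. For one cube, let $u=\phi(x)\psi(y)\chi(z)$ as above. Let $B$ be the set on which $\phi(x)=\psi(y)=0$ and $z$ lies in the core. For small $t>0$, the density $p'=p(1+tu)/(1+t\,\mathrm Eu)$ belongs to the model, and $q'\le q/(1+ct)$ on $B$. A change of measure at the stopping time gives
$$\frac{Q(B)}{1+ct}\ge Q'(B)\ge\mathrm E_P[(1+t\,\mathrm Eu)^{-N};v_1\in B]\ge Q(B)-Ct\rho^d\,\mathrm E_P[N;v_1\in B].$$
Thus $\mathrm E_P[N;v_1\in B]\ge c\rho^{-d}Q(B)$. Summing over the cubes gives $\mathrm E_PN\ge c\rho^{-d}$, and $\rho$ can be arbitrarily small. □

**Proposition 7.** *If a test based on a fixed number $n$ of observations rejects with probability exactly $\alpha$ under every null distribution in $\mathcal P$, then it does so under every distribution in $\mathcal P$.*

*Proof.* Let $\varphi$ be its rejection function, and put $T(f)=\int(\varphi-\alpha)f^{\otimes n}$. Take smooth functions $f(x,z)$ and $g(y,z)$. For small $t$, the product $(1+t(f-1))(1+t(g-1))$ is proportional to a null density in $\mathcal P$, so $T$ vanishes on it. This expression is polynomial in $t$, and hence $T(fg)=0$.

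Apply this to finite sums with smooth coefficients,
$$f=\sqrt2\sum_{l\ge1}f_l(x,z)\cos(2\pi lJz^{(1)}),\qquad g=\sqrt2\sum_{l\ge1}g_l(y)\cos(2\pi lJz^{(1)}).$$
As the integer $J$ grows, $fg$ stays bounded and converges weak-* to $\sum_lf_lg_l$, by the Riemann–Lebesgue lemma. Its $n$-fold tensor power converges likewise, so $T(\sum_lf_lg_l)=0$. Such sums approximate every continuous function uniformly. Hence $T(p)=0$ throughout $\mathcal P$. □

## 5 DISCUSSION

With probability tending to one, Algorithm 1 returns triples $(x_i,y_j,z_i)$ assembled from distinct observations. In this sense the swap of Doran et al. is the right primitive: after a local rejection step, it attains the best exponent available to any method. Replacing the variable of lower dimension is always sufficient, and the dimension of the other variable does not affect the exponent.

The theorem also locates the effect of dimension. For Lipschitz densities, the exponent is $d$ for exact simulation and $\max(1,d/2)$ for approximate simulation. If $X$, $Y$, and $Z$ all have dimension six, the exponent reaches one at $s=9$ for exact simulation and at $s=15/4$ for approximate simulation. Whenever
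$$s<\frac d2+\frac{k(d-4)_+}{2(d+2)},$$
no learned permutation, and no other rule, can turn a sample into a proportionally large one that is uniformly close in total variation to an i.i.d. sample from $Q$.

Several limitations remain. A logarithmic gap separates the bounds when $s\le s_*$. Periodicity allows centered averaging everywhere, and we have not determined the effect of a boundary. The residual step is not claimed to be computationally efficient. Finally, the lower bounds concern simulation. A test built around a particular statistic may be valid with fewer observations.

## 6 CONCLUSION

For periodic Hölder densities bounded away from zero, with known smoothness and bounds, CI testing reduces to two-sample testing without approximation, at the price of a random sample size. The optimal high-probability cost exponent for simulating the factorized distribution is given by Equation 1. Above the smoothness threshold $s_*$, a constant number of observations per output suffices with probability tending to one. Below it, every simulator needs polynomially many observations per output.
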